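# A CONTINUUM OF WEIGHTS FOR THE APPROXIMATE GRADIENT PROJECTION CONDITION IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A local weak Pareto point of a problem with continuously differentiable data is known to satisfy the Multiobjective Approximate Gradient Projection (MAGP) condition for some sequence of weights. Under the same assumptions, we prove that MAGP holds for every weight in a compact connected set that contains all the limiting trade-off weights of the point and lies in their convex hull. This set does not depend on how the feasible set is described. Connectedness is the best possible conclusion, since every nonempty compact connected subset of the simplex occurs. As a consequence, under Guignard's constraint qualification, a local weak Pareto point is a Karush-Kuhn-Tucker point or satisfies MAGP for uncountably many weights.

**Keywords:** Sequential optimality conditions, weak Pareto points, trade-off weights, connectedness.

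## 1 INTRODUCTION

This paper deals with the problem

$$\text{Minimize } F(x)=(f_1(x),\dots,f_r(x)) \text{ subject to } x\in\Omega=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le 0\}, \tag{1}$$

with $F:\mathbb R^n\to\mathbb R^r$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$. A feasible point $x^*$ is a *weak Pareto solution* if no $x\in\Omega$ satisfies $F(x)<F(x^*)$ componentwise. It is a *local* one if this holds for $x$ near $x^*$. A *weight* is an element of $\Delta=\{\theta\in\mathbb R^r:\theta\ge0,\ \sum_l\theta_l=1\}$. We call $x^*$ *weak-regular* if it is a Karush-Kuhn-Tucker (KKT) point of $\langle\theta,F\rangle$ on $\Omega$ for some weight $\theta$.

In [11], Martínez and Svaiter introduced the Approximate Gradient Projection condition for $r=1$. In [14], Ramos, Sánchez and Schuverdt carried it over to (1) as follows. For $\gamma\in[-\infty,0]$, let $\Omega(x,\gamma)$ be the set of $z\in\mathbb R^n$ such that

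- $\nabla h_i(x)^T(z-x)=0$ for all $i$,
- $\nabla g_j(x)^T(z-x)\le0$ when $g_j(x)\ge0$,
- $g_j(x)+\nabla g_j(x)^T(z-x)\le0$ when $\gamma<g_j(x)<0$.

Write $P_C$ for the projection onto a closed convex set $C$, and $\nabla F(x)\theta=\sum_l\theta_l\nabla f_l(x)$. The condition $MAGP(\gamma)$ at $x^*\in\Omega$ asks for $x^k\to x^*$ and $\theta^k\in\Delta$ with

$$P_{\Omega(x^k,\gamma)}\big(x^k-\nabla F(x^k)\theta^k\big)-x^k\to0. \tag{2}$$

**Theorem 1** [14] *Every local weak Pareto solution of (1) satisfies $MAGP(\gamma)$.*

Other work has concentrated on the multipliers of the constraints. For scalar problems, complementarity is added in [3], a sign condition in [1], and both in [2]. Multiobjective conditions of approximate KKT type appear in [5, 8, 12]. Like Theorem 1, these multiobjective results assert the existence of *one* sequence of weights.

Here we ask *which* weights can be used in (2). The natural candidates are the trade-off rates between the objectives, that is, the normals to the Pareto front (see [13] for a study of trade-offs through tangent cones). It is classical that normals to a value function produce multipliers [15]. At a kink of the front, however, there are several limiting normals, and the weights between them need not be stationary in the KKT sense or in the sense of the limiting normal cone (Example 1). Without a constraint qualification, the set of admissible weights defined below may even be disconnected (Example 2).

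Our main result, Theorem 2, has the same hypotheses as Theorem 1. It shows that all limiting trade-off weights are nevertheless joined, inside their convex hull, by a compact connected set of weights. Each of these weights satisfies (2), together with the complementarity and sign conditions, for every $C^1$ description of $\Omega$. For two objectives and a strict local Pareto solution, this covers the whole Clarke normal cone of the front. Theorem 3 shows that every nonempty compact connected set of weights occurs. We also obtain a new necessary condition under Guignard's constraint qualification, which by itself does not ensure weak regularity when $r\ge2$ (see [9] for the weakest qualification that does). To our knowledge, the connectedness result is new. It has content only for $r\ge2$, and we claim no improvement for scalar problems.

## 2 CONNECTED SETS OF WEIGHTS FOR THE APPROXIMATE GRADIENT PROPERTY

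We denote closed Euclidean balls by $B(x,\delta)$ and convex hulls by $\operatorname{co}$. We put $e=(1,\dots,1)$ and $\phi(y)=\max_l y_l$. A *continuum* is a nonempty compact connected set, possibly a single point. Given $x^*\in\Omega$, we let $M\ge1$ be a Lipschitz constant of $F$ on $B(x^*,1)$.

We begin with a requirement on a weight that is stronger than (2). A *penalty function* is any $C^1$ function $Q:\mathbb R^n\to[0,\infty)$ whose zero set is $\Omega$.

**Definition 1** *Let $x^*\in\Omega$. For a penalty function $Q$, let $W_Q(x^*)$ be the set of $\theta\in\Delta$ for which there are $x^k\to x^*$ and $\rho_k\to+\infty$ with*

$$\nabla F(x^k)\theta+\rho_k\nabla Q(x^k)\to0,\qquad \rho_kQ(x^k)\to0. \tag{3}$$

*The set of admissible weights is $W(x^*)=\bigcap_Q W_Q(x^*)$, where $Q$ ranges over all penalty functions.*

By a diagonal argument, each $W_Q$ has a closed graph in $\Omega\times\Delta$, and hence so does $W$. The set $W(x^*)$ depends only on $\Omega$, $x^*$ and $\nabla F(x^*)$.

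**Lemma 1** *Let $Q=\frac12(\|h\|^2+\|g_+\|^2)$ and suppose that (3) holds. Then (2) holds with $\theta^k\equiv\theta$ for all $\gamma\in[-\infty,0]$. Moreover, $\lambda^k=\rho_kh(x^k)$ and $\mu^k=\rho_kg(x^k)_+$ satisfy*

$$\nabla F(x^k)\theta+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k\to0,\qquad \sum_i|\lambda_i^kh_i(x^k)|+\sum_j|\mu_j^kg_j(x^k)|\to0. \tag{4}$$

*Proof.* Formula (4) restates (3). For (2) we argue as in [11, 14]. We have $x^k\in\Omega(x^k,\gamma)$, and $\nabla Q(x^k)^T(z-x^k)\le0$ for all $z\in\Omega(x^k,\gamma)$. Thus $x^k+\rho_k\nabla Q(x^k)$ projects onto $x^k$. Since the projection is nonexpansive, the vector in (2) has norm at most $\|\nabla F(x^k)\theta+\rho_k\nabla Q(x^k)\|$. $\square$

Now let $x^*$ be a local weak Pareto solution. Fix $\delta\in(0,1]$ such that

$$\phi(F(z)-F(x^*))\ge0\quad\text{for all } z\in\Omega_\delta:=\Omega\cap B(x^*,\delta). \tag{5}$$

**Definition 2** *We call $(x,\theta)\in\Omega_\delta\times\Delta$ an $\varepsilon$-pair if*

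$$\phi(F(z)-F(x))\ge-\varepsilon\|z-x\|\quad\text{for all } z\in\Omega_\delta, \tag{6}$$

$$\langle\theta,F(z)-F(x)\rangle\ge-\varepsilon\|z-x\|\quad\text{for all } z\in\Omega_\delta \text{ in some neighbourhood of } x. \tag{7}$$

*The set $T(x^*)$ of limiting trade-off weights consists of those $\theta$ for which there are $\varepsilon_k$-pairs $(x^k,\theta^k)\to(x^*,\theta)$ with $\varepsilon_k\to0$.*

Condition (6) says that $x$ is a quasi solution, in the spirit of [10]. Condition (7) says that $\theta$ gives the approximate trade-off rates at $x$.

The set $T(x^*)$ is compact, again by a diagonal argument. One can take $\theta^k\equiv\theta$, at the cost of adding $M\|\theta^k-\theta\|$ to $\varepsilon_k$. Also, $T(x^*)$ does not depend on $\delta$. Indeed, if $z\in\Omega_\delta$, $\|z-x^*\|>\delta_1$ and $\|x^k-x^*\|\le\delta_1/2$, then (5) already gives

$$\phi(F(z)-F(x^k))\ge-\frac{2M\|x^k-x^*\|}{\delta_1}\,\|z-x^k\|.$$

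For $\nu>0$, put

$$C_\nu=\operatorname{co}\{\theta\in\Delta:\operatorname{dist}(\theta,T(x^*))\le\nu\},\qquad \sigma_\nu(y)=\max_{\theta\in C_\nu}\langle\theta,y\rangle.$$

The next lemma shows that, near $x^*$, the scalarization $\phi$ can be replaced by the smaller function $\sigma_\nu$.

**Lemma 2** *Let $x^*$ be a local weak Pareto solution. Then $T(x^*)\ne\emptyset$. For each $\nu>0$ there are $\beta>0$ and $\delta'\in(0,\delta]$ such that, if $x\in\Omega_{\delta'}$ satisfies (6) with $\varepsilon\in[0,\beta]$, then*

$$\sigma_\nu(F(z)-F(x))\ge-\varepsilon\|z-x\|\quad\text{for all } z\in\Omega_{\delta'}. \tag{8}$$

*Proof.* For $z\in\Omega_\delta$ and $\beta>0$, consider the Lipschitz function

$$V(q)=\min_{w\in\Omega_\delta}\big\{\phi(F(w)-q)+\beta\|w-z\|\big\},\qquad q\in\mathbb R^r.$$

It is nonincreasing in each variable, and $V(q+te)=V(q)-t$. So $\theta=-\nabla V(q)$ belongs to $\Delta$ whenever $V$ is differentiable at $q$. By Rademacher's theorem, this is the case for almost every $q$.

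Fix such a $q$ and a minimizer $w$. We claim that $(w,\theta)$ is a $2\beta$-pair. For $w'\in\Omega_\delta$, minimality and the subadditivity of $\phi$ give $\phi(F(w')-F(w))\ge-\beta\|w'-w\|$, which implies (6). Using $w'$ as a competitor, we also get

$$V(q+F(w')-F(w))\le\phi(F(w)-q)+\beta\|w'-z\|\le V(q)+\beta\|w'-w\|.$$

Expanding the left side at $q$ yields (7) with constant $2\beta$, and the claim follows. Comparing $w$ with $z$ and using (5), we obtain in addition

$$\beta\|w-z\|\le\|F(z)-F(x^*)\|+2\|q-F(x^*)\|. \tag{9}$$

Take $z=x^*$, $\beta=1/k$, and a point of differentiability $q$ within $1/k^2$ of $F(x^*)$. By (9), the resulting $(2/k)$-pairs $(w^k,\theta^k)$ satisfy $w^k\to x^*$. Hence $T(x^*)\neq\emptyset$.

Now fix $\nu>0$. By the definition of $T(x^*)$ and the compactness of $\Delta$, there is $\beta>0$ such that every $2\beta$-pair $(w,\theta)$ with $\|w-x^*\|\le\beta$ has $\theta\in C_\nu$. Choose $\delta'\in(0,\delta]$ with $\delta'(1+5M/\beta)\le\beta$, and let $z\in\Omega_{\delta'}$.

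By (9), $-\nabla V\in C_\nu$ almost everywhere in the open ball of radius $2M\delta'$ about $F(x^*)$. Mollifying $V$ and integrating along segments, we find that $V(q)-V(q')\le\sigma_\nu(q'-q)$ for all $q,q'$ in this ball. Take $q=F(x)$ and $q'=F(z)$. Clearly $V(F(z))\le0$, while (6) and $\varepsilon\le\beta$ give

$$V(F(x))\ge\min_{w\in\Omega_\delta}\{-\varepsilon\|w-x\|+\beta\|w-z\|\}\ge-\varepsilon\|z-x\|.$$

This proves (8). $\square$

Next we show that inadmissible weights allow an almost feasible descent that depends continuously on the weight. The gluing of local deformations by a partition of unity is a device from critical point theory [7].

**Lemma 3** *Let $x^*\in\Omega$, and let $G\subset\Delta\setminus W(x^*)$ be nonempty and compact. Every sufficiently small $c>0$ has the following property. For each $\alpha>0$ there are a function $\kappa:(0,\infty)\to(0,\infty)$ and a continuous map $\Phi:\mathbb R^n\times G\times(0,\infty)\to\mathbb R^n$ such that, whenever*

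$$\|x-x^*\|\le c,\qquad 0<s\le c,\qquad\operatorname{dist}(x,\Omega)\le\kappa(s), \tag{10}$$

*the point $x^+=\Phi(x,\theta,s)$ satisfies, for every $\theta\in G$,*

$$\|x^+-x\|\le s,\qquad\operatorname{dist}(x^+,\Omega)\le\alpha s,\qquad\langle\theta,F(x^+)-F(x)\rangle\le(\alpha-c)s. \tag{11}$$

*Proof.* The property is preserved when $c$ decreases, so it suffices to find one $c$.

*Step 1: one weight.* Fix $\bar\theta\in G$ and a penalty function $Q$ with $\bar\theta\notin W_Q(x^*)$. Put $L_\rho=\langle\bar\theta,F\rangle+\rho Q$. Since (3) fails, there is $b\in(0,1]$ such that

$$\|\nabla L_\rho(z)\|\ge b\quad\text{whenever}\quad\|z-x^*\|\le b,\quad\rho\ge1/b,\quad\rho Q(z)\le b.$$

The field $\nabla L_\rho(z)/\max\{b,\|\nabla L_\rho(z)\|\}$ is continuous in $(z,\rho)$ and has norm at most $1$. A smooth partition of unity gives a smooth field $v(z,\rho)$, of norm at most $1$, that is everywhere within $1/2$ of it. Let $z(t)$ solve $\dot z=-v(z,\rho)$ with $z(0)=x$. The solution exists for all $t\geq 0$, is continuous in $(x,\rho,t)$, and satisfies $\|z(t)-x\|\le t$.

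Put $\bar c=b/(2M+2)$. Suppose that $\|x-x^*\|\le\bar c$, $\rho\ge1/b$ and $\rho Q(x)\le\bar c$. For $t\in[0,\bar c]$, the trajectory stays in $B(x^*,b)$. As long as $\rho Q(z(t))\le b$, the function $L_\rho(z(t))$ decreases at rate at least $b/2\geq\bar c$, and therefore

$$\rho Q(z(t))\le\rho Q(x)+Mt\le b/2.$$

Thus $\rho Q(z(t))$ never reaches $b$ on $[0,\bar c]$. On this interval we then have

$$\rho Q(z(t))\le1,\qquad\langle\bar\theta,F(z(t))-F(x)\rangle\le\rho Q(x)-\bar ct. \tag{12}$$

For $\eta>0$, let $\ell(\eta)\in(0,\infty]$ be the infimum of $Q$ over the points of $B(x^*,1)$ at distance at least $\eta$ from $\Omega$. As $\ell$ is nondecreasing, there is a continuous function $\rho(\eta)>\max\{1/b,1/\ell(\eta)\}$. Let $\Lambda\ge1$ be a Lipschitz constant of $Q$ on $B(x^*,2)$, so that $Q\le\Lambda\operatorname{dist}(\cdot,\Omega)$ on $B(x^*,1)$. Define

$$\bar\kappa(\eta)=\frac{\min\{\eta,\bar c\}}{\Lambda\rho(\eta)}\le\eta,$$

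and let $\Psi(x,\eta,t)$ be the point $z(t)$ obtained with $\rho=\rho(\eta)$. Both $\bar\kappa$ and $\Psi$ are continuous.

Suppose that $\|x-x^*\|\le\bar c$, $\operatorname{dist}(x,\Omega)\le\bar\kappa(\eta)$ and $0\le t\le\bar c$. Then $\rho(\eta)Q(x)\le\min\{\eta,\bar c\}$. So (12) gives $\operatorname{dist}(\Psi(x,\eta,t),\Omega)\le\eta$ and

$$\langle\theta,F(\Psi(x,\eta,t))-F(x)\rangle\le\eta-\bar ct/2\quad\text{if }\|\theta-\bar\theta\|<\bar c/(2M). \tag{13}$$

*Step 2: gluing.* Cover $G$ by $N$ of the balls appearing in (13), with associated data $c_j,\kappa_j,\Psi_j$. Let $\chi_1,\dots,\chi_N$ be a continuous partition of unity on $G$ subordinate to this cover, and put $c=\frac12\min_jc_j$. Given $\alpha$ and $s$, define

$$\eta_N=\alpha s/N,\qquad\eta_{j-1}=\kappa_j(\eta_j),\qquad\kappa(s)=\eta_0,$$

$$z_0=x,\qquad z_j=\Psi_j(z_{j-1},\eta_j,\chi_j(\theta)s),\qquad\Phi(x,\theta,s)=z_N.$$

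The map $\Phi$ is continuous, and $\|z_j-x\|\le s$ for all $j$. Under (10), every $z_j$ lies in $B(x^*,2c)$, and by induction $\operatorname{dist}(z_j,\Omega)\le\eta_j\le\alpha s/N$. Inequality (13) applies to each step with $\chi_j(\theta)>0$, and the other steps do not move the point. Adding these inequalities gives (11). $\square$

We can now prove the main result.

**Theorem 2** *Let $x^*$ be a local weak Pareto solution of (1). There is a continuum $\Theta(x^*)\subset\Delta$, depending only on $F$, $\Omega$ and $x^*$, such that*

$$T(x^*)\subset\Theta(x^*)\subset W(x^*)\cap\operatorname{co}T(x^*). \tag{14}$$

*It has the following properties.*

1. *For every $\theta\in\Theta(x^*)$ and every $C^1$ description $(h,g)$ of $\Omega$, there are $x^k\to x^*$ and $\rho_k\to+\infty$ such that (2) holds with $\theta^k\equiv\theta$ for all $\gamma\in[-\infty,0]$, and (4) holds with $\lambda^k=\rho_kh(x^k)$, $\mu^k=\rho_kg(x^k)_+$.*

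2. *For every $\nu>0$, the point $x^*$ is a local minimizer on $\Omega$ of*
$$x\mapsto\max\{\langle\theta,F(x)-F(x^*)\rangle:\theta\in\Delta,\ \operatorname{dist}(\theta,\Theta(x^*))\le\nu\}.$$

*Proof.* Write $T=T(x^*)$ and $W=W(x^*)$. Fix $\nu>0$, put $C=C_\nu$ and $\sigma=\sigma_\nu$, and take $\beta,\delta'$ from Lemma 2. Note that $\sigma$ is $1$-Lipschitz.

*Step 1: a homotopy.* Let $\theta^0,\theta^1\in T$, and let $G\subset\Delta\setminus W$ be nonempty and compact. We construct a continuous map $Y:G\times[0,1]\to\mathbb R^r$ such that, for all $\theta\in G$,

$$\sigma(Y(\theta,t))>\langle\theta,Y(\theta,t)\rangle\quad\text{for all } t, \tag{15}$$

$$\langle\theta^i-\theta,Y(\theta,i)\rangle>0\quad\text{for } i=0,1. \tag{16}$$

Apply Lemma 3 with $c\le\min\{\delta'/3,\beta\}$ and $\alpha=c/(4M)$. For $(x,s)$ satisfying (10) and $\theta\in G$, put

$$y=y(x,\theta,s)=F(\Phi(x,\theta,s))-F(x).$$

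Let $z$ be a point of $\Omega$ nearest to $\Phi(x,\theta,s)$. By (11),

$$z\in\Omega_{\delta'},\qquad\|z-x\|\le2s,\qquad\|y-(F(z)-F(x))\|\le\frac{cs}4,\qquad\langle\theta,y\rangle\le-\frac{3cs}4. \tag{17}$$

Let $R=\min\{\kappa(c),c^2/(4M)\}$. Choose $(c/8)$-pairs $(x^i,\theta^i)$ with $x^i\in B(x^*,R)$, for $i=0,1$. Then choose $s_0\in(0,c]$ so that (7) holds for the $i$-th pair on $B(x^i,2s_0)$. Let $(x(t),s(t))$, $t\in[0,1]$, run through the polygonal path

$$(x^0,s_0)\to(x^0,c)\to(x^1,c)\to(x^1,s_0).$$

Every point of this path satisfies (10). Define $Y(\theta,t)=y(x(t),\theta,s(t))$.

On the first and third segments we have $x=x^i$, and (8) gives

$$\sigma(F(z)-F(x))\ge-\frac c8\cdot2s=-\frac{cs}4.$$

On the second segment we have $s=c$ and $x\in B(x^*,R)$. Applying (8) at $x^*$ with $\varepsilon=0$, we get

$$\sigma(F(z)-F(x))\ge\sigma(F(z)-F(x^*))-MR\ge-\frac{cs}4.$$

In both cases (17) yields $\sigma(y)\ge-cs/2>\langle\theta,y\rangle$, which is (15). At the endpoint $(x^i,s_0)$, (7) gives $\langle\theta^i,F(z)-F(x^i)\rangle\ge-cs_0/4$. Hence $\langle\theta^i,y\rangle\ge-cs_0/2>\langle\theta,y\rangle$, which is (16).

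*Step 2: $T\subset W$.* If $\theta^0\in T\setminus W$, apply Step 1 with $\theta^1=\theta^0$ and $G=\{\theta^0\}$. Then (16) reads $0>0$, a contradiction.

*Step 3: $T$ lies in one connected component of $W\cap C$.* The fixed point argument here is the one behind Browder's continuation theorem [6, 17]. Suppose that $\theta^0,\theta^1\in T$ lie in different components. Since $W\cap C$ is compact, it is then the union of two disjoint compact sets $W_0\ni\theta^0$ and $W_1\ni\theta^1$. Put

$$\psi(\theta)=\operatorname{dist}(\theta,W_1)-\operatorname{dist}(\theta,W_0),\qquad G=\{\theta\in C:\psi(\theta)=0\}.$$

We have $\psi(\theta^0)>0>\psi(\theta^1)$. The set $G$ is nonempty, compact and disjoint from $W$, so Step 1 provides a map $Y$.

For all $\theta\in C$, set $Y(\theta,-1)=\theta^0-\theta$ and $Y(\theta,2)=\theta^1-\theta$. For $\theta\in G$, interpolate linearly in $t$ on $[-1,0]$ and on $[1,2]$. By (16), $\langle\theta^0-\theta,Y\rangle>0$ on the first interval and $\langle\theta^1-\theta,Y\rangle>0$ on the second. As $\theta^0,\theta^1\in C$, inequality (15) holds on all of $G\times[-1,2]$.

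Extend $Y$ continuously to $C\times[-1,2]$ by Tietze's theorem. By Brouwer's theorem, the map

$$(\theta,t)\mapsto\big(P_C(\theta+Y(\theta,t)),\ P_{[-1,2]}(t+\psi(\theta))\big)$$

has a fixed point $(\theta,t)$. At this point,

$$\langle\theta'-\theta,Y(\theta,t)\rangle\le0\quad\text{for all }\theta'\in C. \tag{18}$$

There are three cases.

- If $\psi(\theta)=0$, then $\theta\in G$, and (18) contradicts (15).
- If $\psi(\theta)>0$, then $t=2$. Now (18) with $\theta'=\theta^1$ gives $\theta=\theta^1$, contradicting $\psi(\theta^1)<0$.
- If $\psi(\theta)<0$, then $t=-1$. In the same way $\theta=\theta^0$, contradicting $\psi(\theta^0)>0$.

*Step 4: conclusion.* For each $\nu>0$, let $\Theta_\nu$ be the component of $W\cap C_\nu$ that contains $T$. These continua decrease as $\nu\downarrow0$, so their intersection is a continuum. It contains $T$ and lies in $W\cap\bigcap_\nu C_\nu=W\cap\operatorname{co}T$. We may therefore define $\Theta(x^*)$ as the component of $W\cap\operatorname{co}T$ that contains $T$, and (14) holds.

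Property 1 follows from Lemma 1. Property 2 follows from $T\subset\Theta(x^*)$ and from (8) with $x=x^*$ and $\varepsilon=0$. $\square$

We now relate Theorem 2 to the Pareto front, using the normal cones of [16]. A vector $v$ is a *regular normal* to a closed set $A$ at $y\in A$ if $\langle v,y'-y\rangle\le o(\|y'-y\|)$ for $y'\in A$. *Limiting normals* at $y$ are limits of regular normals at points tending to $y$. Their closed convex hull is the *Clarke normal cone*.

**Corollary 1** *Suppose that $x^*$ is a strict local Pareto solution, that is, for some $\delta\in(0,1]$ it is the only $x\in\Omega_\delta$ with $F(x)\le F(x^*)$. Let $A=F(\Omega_\delta)+\mathbb R^r_+$. Then $\Theta(x^*)$ contains every $\theta\in\Delta$ such that $-\theta$ is a limiting normal to $A$ at $F(x^*)$. If $r=2$, the same is true for Clarke normals.*

*Proof.* All regular normals to $A$ are nonpositive. After normalization, we may thus take regular normals $-\theta^k\to-\theta$, with $\theta^k\in\Delta$, at points $y^k=F(x^k)+u^k\to F(x^*)$, where $x^k\in\Omega_\delta$ and $u^k\ge0$. By strictness and compactness, $x^k\to x^*$.

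The point $y^k$ is not interior to $A$, so $x^k$ satisfies (6) with $\varepsilon=0$. Since $F(z)+u^k\in A$ for all $z\in\Omega_\delta$, the pair $(x^k,\theta^k)$ satisfies (7) for every $\varepsilon>0$. Hence $\theta\in T(x^*)\subset\Theta(x^*)$. When $r=2$, the continuum $\Theta(x^*)$ is a segment, so it contains the closed convex hull of these weights. $\square$

The sets $\Theta(x)$ also fit together along the Pareto set, which gives an intermediate value property.

**Corollary 2** *If $S$ is a connected set of global weak Pareto solutions, then $\bigcup_{x\in S}\Theta(x)$ is connected. In particular, for $r=2$, every weight lying between limiting trade-off weights of two points of $S$ is admissible at some point of $S$.*

*Proof.* Let $x^j\to x$ in $S$. For large $j$, an $\varepsilon$-pair relative to $\Omega\cap B(x^j,1)$ whose base point is within $1/j$ of $x^j$ is also an $\varepsilon$-pair relative to $\Omega\cap B(x,1/2)$. So $T$ has a closed graph on $S$. By Carathéodory's theorem, the same holds for $\operatorname{co}T$.

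Any Hausdorff limit of a subsequence of $\Theta(x^j)$ is therefore a continuum in $W(x)\cap\operatorname{co}T(x)$ that meets $T(x)$. It is thus contained in $\Theta(x)$. Since $\Delta$ is compact, $\Theta$ is upper semicontinuous on $S$. An upper semicontinuous map with nonempty connected values sends connected sets to connected sets. $\square$

We turn to weak regularity. Let $\mathcal T$ be the Bouligand tangent cone to $\Omega$ at $x^*$. Guignard's constraint qualification says that $\mathcal T$ and the linearized cone have the same polar.

**Corollary 3** *Let $x^*$ be a local weak Pareto solution at which Guignard's constraint qualification holds. Then $x^*$ is weak-regular or $\Theta(x^*)$ is uncountable. In particular, $x^*$ is weak-regular if $W_Q(x^*)$ is totally disconnected for some penalty function $Q$.*

*Proof.* A continuum with more than one point is uncountable and is not totally disconnected. So it suffices to treat the case $\Theta(x^*)=\{\theta\}$. Apply property 2 of Theorem 2 along a direction $v\in\mathcal T$ and let $\nu\downarrow0$. This gives $\langle\nabla F(x^*)\theta,v\rangle\ge0$. By Guignard's condition the inequality extends to the linearized cone, and Farkas' lemma provides KKT multipliers. $\square$

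In the next two examples, $x^*=0$, $\theta=(t,1-t)$, and $Q$ is the quadratic penalty function of Lemma 1.

**Example 1** Consider the constraints $x_1x_2=0$, $x_1\ge0$, $x_2\ge0$, and let $F=(x_1-2x_2,\ x_2-2x_1)$. Every feasible point is a weak Pareto solution, and $\nabla F\,\theta=(3t-2,\ 1-3t)$. The two half-axes give the limiting trade-off weights $t=2/3$ and $t=1/3$. By Theorem 2, every $t\in[1/3,2/3]$ is admissible.

For $1/3<t<2/3$, both components of $-\nabla F\,\theta$ are positive, so this vector is not a limiting normal to $\Omega$ at $0$. These weights therefore cannot be obtained from KKT conditions or from limiting normals to $\Omega$.

Now add a free variable $x_3$ and take $F=(x_1-2x_2+x_3,\ x_2-2x_1-2x_3)$. The third component of (3) forces $t=2/3$. This weight does belong to $W_Q(0)$, as we see by using the previous sequences with $x_3=0$. So the origin satisfies MAGP together with the complementarity and sign conditions of Lemma 1, and Theorem 1 does not exclude it.

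Corollary 3 does exclude it. Guignard's condition holds, because the linearized cone is $\operatorname{co}\mathcal T$. The set $W_Q(0)$ is a single point, and the origin is not weak-regular because $\nabla F\,\theta=(0,-1,0)$ for $t=2/3$. Indeed, $F(0,s,s)=(-s,-s)$.

**Example 2** Consider the constraints $x_1x_2=0$, $x_2\ge0$, and let $F=(x_1+2x_2,\ -x_1-x_2)$. The origin minimizes $f_1+f_2$, so $t=1/2$ belongs to $T(0)\subset W(0)$. For $t=1/3$, the points $(0,s)$ with $s>0$ are local minimizers of $\langle\theta,F\rangle$. Since $W$ has a closed graph, this weight belongs to $W(0)$ too.

On the other hand,

$$-\nabla F\,\theta=(1-2t,\ 1-3t),\qquad\nabla Q(x)=\big(x_1x_2^2,\ x_1^2x_2+\min\{x_2,0\}\big).$$

If (3) holds with $t>1/3$, then eventually $x_2^k<0$. The ratio of the first component of $\nabla Q(x^k)$ to the second then tends to $0$, which forces $t=1/2$. Thus $W(0)$ is disconnected. This also shows that, in (6), the fixed set $\Omega_\delta$ cannot be replaced by an arbitrarily small neighbourhood of $x$.

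Finally, we show that Theorem 2 is sharp. In particular, for $r\ge3$ one cannot require $\Theta(x^*)$ to be convex, or even path connected.

**Theorem 3** *Let $r\ge2$ and let $\Gamma\subset\Delta$ be any continuum. There is $g\in C^\infty(\mathbb R^r)$ such that, for $F(x)=x$ and $\Omega=\{x:g(x)\le0\}$, the origin is a weak Pareto solution and*

$$T(0)=\Theta(0)=W(0)=\Gamma.$$

*Moreover, all sequences $x^k\to0$ and $\theta^k\in\Delta$ satisfying (2) have $\operatorname{dist}(\theta^k,\Gamma)\to0$.*

*Proof.* Any two points of $\Gamma$ can be joined by a finite chain in $\Gamma$ with arbitrarily small steps. Concatenating chains through finer and finer nets, we get a sequence $\xi_j\in\Gamma$ with $\|\xi_{j+1}-\xi_j\|\to0$ and cluster set $\Gamma$. Replace $\xi_j$ by $(1-1/j)\xi_j+e/(rj)$, which has positive components.

Traverse the segments $[\xi_j,\xi_{j+1}]$ in order, using a fixed smooth step function rescaled to sufficiently long time intervals. This gives a smooth curve $a:\mathbb R\to\Delta$, constant for $\tau\le0$, such that

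- each derivative of $a$ is bounded;
- $\|a'(\tau)\|<\min_la_l(\tau)$ for all $\tau$;
- as $\tau\to+\infty$, we have $a'(\tau)\to0$, and the cluster set of $a(\tau)$ is $\Gamma$.

Put $u(0)=0$ and $u(x)=\langle a(\tau),x\rangle$ for $x\ne0$, where $\tau=-\log\|x\|$. Then $|u(x)|\le\|x\|$ and

$$\|\nabla u(x)-a(\tau)\|\le\|a'(\tau)\|\qquad(x\ne0). \tag{19}$$

Define $g=\exp(1/u)$ where $u<0$, and $g=0$ elsewhere. Near the origin, each derivative of $u$ grows at most polynomially in $1/\|x\|$. Since $|u(x)|\le\|x\|$, all derivatives of $g$ tend to $0$ there. So $g$ is $C^\infty$, and $\Omega=\{u\ge0\}$.

By (19), all partial derivatives of $u$ are positive off the origin. Hence every zero of $u$ is a global weak Pareto solution. Given $\theta\in\Gamma$, choose $\tau_k\to\infty$ with $a(\tau_k)\to\theta$. Choose $x^k$ orthogonal to $a(\tau_k)$ with $\|x^k\|=\exp(-\tau_k)$. Then $u(x^k)=0$ and $\nabla u(x^k)\to\theta$. Thus $(x^k,\theta)$ is an $\varepsilon_k$-pair with $\varepsilon_k=\|\nabla u(x^k)-\theta\|+1/k$. This proves $\Gamma\subset T(0)$.

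Conversely, suppose that (2) holds with $x^k\to0$. Since $g\ge0$, we have $\Omega(x^k,\gamma)=\{z:\nabla g(x^k)^T(z-x^k)\le0\}$. Hence $\theta^k+\mu_k\nabla g(x^k)\to0$ for some $\mu_k\ge0$. As $\nabla g(0)=0$, we have $x^k\neq0$ for large $k$, and so $\theta^k-s_k\nabla u(x^k)\to0$ for some $s_k\ge0$.

Summing components and using (19), we get $s_k\to1$. By (19) again, $\operatorname{dist}(\theta^k,\Gamma)\to0$. Lemma 1 now gives $W(0)\subset\Gamma$, and (14) completes the proof. $\square$
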